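\documentclass[twoside,onecolumn]{article}

\usepackage[english]{babel}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EY}{\mathbb{E}^{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries A short proof of the verification theorem for\\ excess-of-loss reinsurance with a stochastic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
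\noindent
We give a short proof of the verification theorem of Brachetta and Ceci for excess-of-loss reinsurance under exponential utility. In their model the claim intensity, the claim size distribution and the premia depend on a factor, which is the strong solution of a Brownian stochastic differential equation. The expected number of claims is finite, and the cost of full reinsurance satisfies an exponential moment condition. We condition on the whole path of the factor. One identity between nonnegative quantities then reduces the control problem to a pointwise minimization, and the usual Feynman-Kac argument shows that a bounded classical solution of the reduced Hamilton-Jacobi-Bellman equation yields the value function. Two of the original hypotheses are not needed: the growth bound on the derivative of the solution and the exponential moment of the claim sizes.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} excess-of-loss reinsurance, verification theorem, stochastic factor, Cox process.\\
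\noindent\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\noindent\textbf{\textit{MSC Classification codes:}} 93E20, 91B30, 60G57.


\section{Introduction}

In this paper we revisit the problem of an insurer who adjusts an excess-of-loss retention level over time, so as to maximize the expected exponential utility of her final wealth. Dynamic reinsurance under this criterion was studied in \citep{IP04} and \citep{ZRZ13}, among others, for claims with constant intensity. In \citep{BC19b} the authors let the intensity depend on a diffusion $Y$ and considered proportional contracts. In \citep{BC19a} they treated excess-of-loss contracts and allowed $Y$ to affect the claim sizes as well. The main result of the latter work, its Theorem~5.1, recovers the value function from a bounded classical solution of a backward partial differential equation (PDE) and identifies an optimal strategy.\footnote{All references to numbered statements and to proofs in these works concern their arXiv versions.}

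The proof in \citep{BC19a} follows the Hamilton-Jacobi-Bellman (HJB) method. One computes the generator of wealth and factor, applies It\^o's formula with jumps to the candidate value function, and localizes a Brownian integral and a jump integral. The localization is then removed by uniform integrability. This last step is the delicate one, and the estimate given for it does not hold as written (see Remark~\ref{rem:source}). For a contagion model, the HJB verification result in \citep[Theorem~4.6]{CC24} takes uniform integrability as a hypothesis. Backward stochastic differential equations are used in \citep{BC20}, \citep{BCCS24} and \citep{CC24}. They reach models with partial information or self-excitation, which we do not cover, but they require exponential moments of the claims.

Our goal is to prove the theorem of \citep{BC19a} without these steps. We rely on two observations. First, revealing the path of $Y$ does not change the compensator of the claims, and it turns every coefficient of the problem into a known function of time. Second, once the premium income is set aside, the exponential of the insurer's accumulated outlay is an increasing process, so its terminal value controls its whole path. Together they give a lower bound for the cost of every admissible strategy, with no localization. A stopping time and Fatou's lemma give the matching upper bound. The PDE enters only at the end, in a computation which involves $Y$ alone. Beyond basic stochastic calculus, the only result we quote is It\^o's representation theorem.

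The ingredients have clear precedents. The first observation belongs to the classical theory of Cox processes and of changes of filtration (see \citep{Bre81} and \citep{BY78}). It appears in \citep[Remark~2.2]{BC19b}, where the conditional Poisson property is part of the model; here it has to be derived. Normalizing the utility by an exponential compensator is the device behind the martingale optimality principle, as in \citep{HIM05}, and our upper bound is close to the moment estimate in \citep[Lemma~2.1]{BC20}. The function $\Psi$ below, its minimizer and the formula for the value function are due to \citep{BC19a}. Our contribution is the way of combining these ideas into a proof.

The model is set up in Section~\ref{sec:model}. In Section~\ref{sec:conditional} we bound the cost of a strategy given the path of the factor, in Section~\ref{sec:strategy} we construct strategies which attain or approach the bound, and in Section~\ref{sec:verification} we prove the theorem.


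\section{Model formulation}
\label{sec:model}

We work on a probability space $(\Omega,\F,\PP)$ with a finite horizon $T>0$ and a filtration $\{\F_t\}_{t\in[0,T]}$ under the usual conditions. All coefficients are Borel functions. The factor $Y$ is the unique strong solution of
\begin{equation}
\label{eq:Y}
dY_t=b(t,Y_t)\,dt+\gamma(t,Y_t)\,dW_t,\qquad Y_0\in\R,
\end{equation}
where $W$ is an $\{\F_t\}$-Brownian motion. We write $\F^Y_T$ for the $\sigma$-algebra generated by the whole path of $Y$, and $\EY[\,\cdot\,]\doteq\E[\,\cdot\mid\F^Y_T]$. Expectations of nonnegative variables, conditional or not, may equal $+\infty$.

Claims occur at stopping times $T_1<T_2<\dots$, and the $n$-th claim has an $\F_{T_n}$-measurable size $Z_n>0$. The random measure $m=\sum_n\delta_{(T_n,Z_n)}\one_{\{T_n\le T\}}$ has the dual predictable projection
\[
\nu(ds,dz)=\lambda(s,Y_s)\,dF(z,Y_s)\,ds,
\]
where $\lambda>0$ and each $F(\cdot,y)$ is a distribution function with $F(0,y)=0$. This means that
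\begin{equation}
\label{eq:comp}
\E\biggl[\int H\,dm\biggr]=\E\biggl[\int H\,d\nu\biggr]
\end{equation}
for every nonnegative predictable field $H(s,z)$, the integrals being over $[0,T]\times(0,+\infty)$.

The insurer collects premia at rate $c(s,Y_s)$. With retention level $a\in[0,+\infty)$ she bears the part $z\wedge a$ of a claim $z$ and pays the reinsurer at rate $q(s,Y_s,a)$. Given the interest rate $r\in\R$ and the risk aversion $\eta>0$, we put
\[
k_s\doteq\eta e^{r(T-s)}.
\]
The following conditions are in force throughout. Each of them is among the standing hypotheses of \citep[Section~2]{BC19a}.

\begin{assumption}
\label{ass}
The function $q(s,y,a)$ is nonnegative, and it is nonincreasing and continuously differentiable in $a$. Moreover $0\le c(s,y)<q(s,y,0)$, and
\begin{equation}
\label{eq:int}
\E\biggl[\int_0^T\lambda(s,Y_s)\,ds\biggr]<\infty,\qquad
\E\biggl[\exp\biggl(\int_0^Tk_s\,q(s,Y_s,0)\,ds\biggr)\biggr]<\infty.
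\end{equation}
\end{assumption}

In particular, almost surely there are finitely many claims and $q(s,Y_s,0)$ is integrable on $[0,T]$.

The admissible class $\mathcal{A}_t$ consists of all predictable processes $\{\alpha_s\}_{s\in[t,T]}$ with values in $[0,+\infty)$. Starting from the capital $x$ at time $t$, the final wealth is
\begin{equation}
\label{eq:X}
\begin{split}
X^\alpha_{t,x}(T)=xe^{r(T-t)}&+\int_t^Te^{r(T-s)}\bigl[c(s,Y_s)-q(s,Y_s,\alpha_s)\bigr]\,ds\\
&-\int_{(t,T]}\int_0^{+\infty}e^{r(T-s)}(z\wedge\alpha_s)\,m(ds,dz),
\end{split}
\end{equation}
and the value function is
\begin{equation}
\label{eq:v}
v(t,x,y)\doteq\inf_{\alpha\in\mathcal{A}_t}\E\bigl[e^{-\eta X^\alpha_{t,x}(T)}\mid Y_t=y\bigr].
\end{equation}

\begin{Remark}
\label{rem:reading}
The conditioning in \eqref{eq:v} has two customary meanings, and our proof applies to both. If it is a conditional expectation in the given model, then the infimum is an essential infimum and identities hold for almost every $y$ under the law of $Y_t$. If it refers to the model restarted from $Y_t=y$, then the standing hypotheses are understood for that model on $[t,T]$, as they are in the proof in \citep{BC19a}. In this case $Y_t$ is constant, and identities hold at each such starting point $(t,y)$.\footnote{Hypotheses on the initial model cannot govern a restart from a state which is never visited. If $b=\gamma=0$, $Y_0=0$ and $\lambda(s,y)=1+y^2/(T-s)$ for $s<T$, a restart from $y\ne0$ produces infinitely many claims.}
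\end{Remark}

We first show that \eqref{eq:comp} remains true when the path of the factor is known.

\begin{Lemma}
\label{lem:cond}
For every nonnegative predictable field $H(s,z)$,
\[
\EY\biggl[\int H\,dm\biggr]=\EY\biggl[\int H\,d\nu\biggr].
\]
\end{Lemma}

\begin{proof}
It\^o's representation theorem \citep[Chapter~V, \S3]{RY99} states that a square integrable functional of $W$ equals its mean plus $\int_0^T\theta_s\,dW_s$, for some predictable $\theta$ with $\E\int_0^T\theta_s^2\,ds<\infty$. Since $Y$ is a strong solution, this applies to $\one_B$ for any $B\in\F^Y_T$. Hence the martingale $\xi_s\doteq\PP(B\mid\F_s)=\PP(B)+\int_0^s\theta_u\,dW_u$ is continuous, and therefore predictable. We obtain
\[
\E\biggl[\one_B\int H\,dm\biggr]=\E\biggl[\int\xi H\,dm\biggr]=\E\biggl[\int\xi H\,d\nu\biggr]=\E\biggl[\one_B\int H\,d\nu\biggr].
\]
The first equality follows by conditioning the $n$-th term of the sum on $\F_{T_n\wedge T}$, the second is \eqref{eq:comp}, and the third follows by Tonelli's theorem and conditioning on $\F_s$.
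\end{proof}


\section{Conditional formulation}
\label{sec:conditional}

With $\bar F\doteq1-F$, let
\begin{equation}
\label{eq:Psi}
\Psi^a(s,y)\doteq q(s,y,a)+\lambda(s,y)\int_0^ae^{k_sz}\bar F(z,y)\,dz,
\qquad
\Psi^*(s,y)\doteq\inf_{a\ge0}\Psi^a(s,y).
\end{equation}
By continuity in $a$ the infimum may be taken over the rationals, so $\Psi^*$ is Borel. Moreover $0\le\Psi^*\le\Psi^0=q(\cdot,\cdot,0)$. Integrating the identity $e^{k_s(z\wedge a)}-1=\int_0^ak_se^{k_su}\one_{\{u<z\}}\,du$ against $dF(z,y)$ gives
\begin{equation}
\label{eq:rate}
k_s\Psi^a(s,y)=k_s\,q(s,y,a)+\lambda(s,y)\int_0^{+\infty}\bigl(e^{k_s(z\wedge a)}-1\bigr)\,dF(z,y).
\end{equation}
Finally, we set
\[
h(s,y)\doteq k_s\bigl[\Psi^*(s,y)-c(s,y)\bigr],\qquad
\Gamma_t\doteq\exp\biggl(\int_t^Th(s,Y_s)\,ds\biggr).
\]
The next result is the core of the proof.

\begin{Proposition}
\label{prop:key}
Let $(t,x)\in[0,T]\times\R$ and $\alpha\in\mathcal{A}_t$. Then
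\begin{equation}
\label{eq:lower}
\EY\bigl[e^{-\eta X^\alpha_{t,x}(T)}\bigr]\ge e^{-k_tx}\,\Gamma_t.
\end{equation}
If $\Psi^{\alpha_s}(s,Y_s)\le\Psi^*(s,Y_s)+\varepsilon$ on $[t,T]$ for a constant $\varepsilon\ge0$, then
\begin{equation}
\label{eq:upper}
\EY\bigl[e^{-\eta X^\alpha_{t,x}(T)}\bigr]\le e^{-k_tx}\,\Gamma_t\,e^{\varepsilon\int_t^Tk_s\,ds}.
\end{equation}
\end{Proposition}

\begin{proof}
Put $g_s\doteq\Psi^*(s,Y_s)+\varepsilon$, taking $\varepsilon=0$ for the proof of \eqref{eq:lower}. The variable $G\doteq\int_t^Tk_sg_s\,ds$ is finite and $\F^Y_T$-measurable. For $s\in[t,T]$ define
\[
L_s\doteq\exp\biggl(\int_t^sk_u\bigl[q(u,Y_u,\alpha_u)-g_u\bigr]\,du+\int_{(t,s]}\int_0^{+\infty}k_u(z\wedge\alpha_u)\,m(du,dz)\biggr).
\]
By \eqref{eq:X}, $e^{-\eta X^\alpha_{t,x}(T)}$ equals $L_T$ times the right-hand side of \eqref{eq:upper}, which is $\F^Y_T$-measurable. So we only have to compare $\EY[L_T]$ with $1$.

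The paths of $L$ are absolutely continuous between the finitely many claims. For a stopping time $\tau$ with values in $[t,T]$, the ordinary chain rule therefore gives
\begin{equation}
\label{eq:chain}
\begin{split}
L_\tau+\int_t^\tau k_sg_sL_s\,ds=1&+\int_t^\tau k_s\,q(s,Y_s,\alpha_s)L_s\,ds\\
&+\int_{(t,\tau]}\int_0^{+\infty}L_{s-}\bigl(e^{k_s(z\wedge\alpha_s)}-1\bigr)\,m(ds,dz).
\end{split}
\end{equation}
All terms are nonnegative, so we may apply $\EY$ with no integrability check. By Lemma~\ref{lem:cond} and \eqref{eq:rate},
\begin{equation}
\label{eq:balance}
\EY[L_\tau]+\EY\biggl[\int_t^\tau k_sg_sL_s\,ds\biggr]=1+\EY\biggl[\int_t^\tau k_s\Psi^{\alpha_s}(s,Y_s)L_s\,ds\biggr].
\end{equation}
Both bounds follow by subtracting the second term, once we know that it is finite.

For \eqref{eq:lower}, take $\tau=T$. Only the term containing $g$ can make $L$ decrease, so $L_s\le e^GL_T$. The second term in \eqref{eq:balance} is thus at most $Ge^G\,\EY[L_T]$. On the event $\{\EY[L_T]<\infty\}$ we may subtract it, and $\Psi^{\alpha_s}(s,Y_s)\ge g_s$ yields $\EY[L_T]\ge1$. Outside this event the same inequality is trivial.

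For \eqref{eq:upper}, take $\tau_n\doteq\inf\{s\in[t,T]:L_s>n\}\wedge T$. The second term is now at most $nG$, and $\Psi^{\alpha_s}(s,Y_s)\le g_s$ yields $\EY[L_{\tau_n}]\le1$. Almost every path of $L$ is bounded, so $\tau_n=T$ for large $n$, and Fatou's lemma gives $\EY[L_T]\le1$.
\end{proof}


\section{Optimal reinsurance strategy}
\label{sec:strategy}

Proposition~\ref{prop:key} tells us to minimize $\Psi^a(s,y)$ in $a$. Near-minimizers always exist. Fix an enumeration of the nonnegative rationals and, for $\varepsilon>0$, let
\begin{equation}
\label{eq:eps}
\alpha^\varepsilon(s,y)\doteq\text{the first rational $a\ge0$ such that }\Psi^a(s,y)\le\Psi^*(s,y)+\varepsilon.
\end{equation}
This function is Borel. Since $Y$ is continuous and adapted, every nonnegative Borel function of $(s,Y_s)$ is an admissible strategy.

The exact minimizer is the one described in \citep[Proposition~4.1]{BC19a}. We include the argument, together with the measurability that we need.

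\begin{Proposition}
\label{prop:min}
Assume that $\Psi^a(s,y)$ is strictly convex in $a$, and let
\[
A_0\doteq\Bigl\{(s,y):-\frac{\partial q}{\partial a}(s,y,0)\le\lambda(s,y)\Bigr\}.
\]
Assume also that, for each $(s,y)\notin A_0$, the equation
\[
-\frac{\partial q}{\partial a}(s,y,a)=\lambda(s,y)e^{k_sa}\bar F(a,y)
\]
has a solution $\hat\alpha(s,y)>0$. Put $\alpha^*\doteq0$ on $A_0$ and $\alpha^*\doteq\hat\alpha$ elsewhere. Then $\alpha^*$ is Borel and $\Psi^{\alpha^*(s,y)}(s,y)=\Psi^*(s,y)$.
\end{Proposition}

\begin{proof}
The right derivative of $a\mapsto\Psi^a(s,y)$ is $D^a(s,y)\doteq\frac{\partial q}{\partial a}(s,y,a)+\lambda(s,y)e^{k_sa}\bar F(a,y)$, and it is strictly increasing in $a$. It is nonnegative at $a=0$ on $A_0$, and it vanishes at $a=\hat\alpha$ elsewhere. In both cases $D^a\ge0$ exactly when $a\ge\alpha^*$. Hence $\alpha^*$ is a minimizer, and the sets $\{\alpha^*\le a\}=\{D^a\ge0\}$ are Borel.
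\end{proof}


\section{Verification Theorem}
\label{sec:verification}

The reduced HJB equation of \citep[equation~(3.5)]{BC19a} reads, in our notation,
\begin{equation}
\label{eq:pde}
\frac{\partial\varphi}{\partial t}+b\,\frac{\partial\varphi}{\partial y}+\frac12\gamma^2\,\frac{\partial^2\varphi}{\partial y^2}+h\,\varphi=0\quad\text{on }(0,T)\times\R,\qquad\varphi(T,\cdot)=1.
\end{equation}

\begin{Theorem}[Verification Theorem]
\label{thm}
Under Assumption~\ref{ass}, let $\varphi\in\mathcal{C}^{1,2}((0,T)\times\R)\cap\mathcal{C}([0,T]\times\R)$ be a bounded solution of \eqref{eq:pde}. Then the value function \eqref{eq:v}, in either sense of Remark~\ref{rem:reading}, is
\[
v(t,x,y)=e^{-\eta xe^{r(T-t)}}\varphi(t,y).
\]
Moreover, $\alpha^*_s\doteq\alpha^*(s,Y_s)$ is an optimal control whenever $\alpha^*(s,y)$ is a Borel minimizer of $a\mapsto\Psi^a(s,y)$. In particular, under the hypotheses of Proposition~\ref{prop:min}, the strategy given there is optimal.
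\end{Theorem}

\begin{proof}
Condition \eqref{eq:lower} and \eqref{eq:upper} on $Y_t$. Applying the first to an arbitrary strategy, and the second to the strategies \eqref{eq:eps} with $\varepsilon=1/n\to0$, we find
\begin{equation}
\label{eq:repr}
v(t,x,y)=e^{-k_tx}\,\E[\Gamma_t\mid Y_t=y].
\end{equation}
By \eqref{eq:upper} with $\varepsilon=0$, a Borel minimizer attains this value.

It remains to identify the expectation, and we may suppose that $t<T$. By It\^o's formula and \eqref{eq:pde}, the process
\[
M_s\doteq\varphi(s,Y_s)\exp\biggl(\int_t^sh(u,Y_u)\,du\biggr),\qquad s\in[t,T],
\]
is a local martingale on every compact subinterval of $(t,T)$. It is continuous on $[t,T]$. Since $h(u,y)\le k_u\,q(u,y,0)$ and $q\ge0$,
\[
\sup_{s\in[t,T]}|M_s|\le\|\varphi\|_\infty\exp\biggl(\int_t^Tk_u\,q(u,Y_u,0)\,du\biggr),
\]
and the right-hand side is integrable by \eqref{eq:int}. By dominated convergence $M$ is a martingale on $[t,T]$, endpoints included. As $M_T=\Gamma_t$, we obtain
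\begin{equation}
\label{eq:fk}
\varphi(t,Y_t)=\E[\Gamma_t\mid\F_t].
\end{equation}
Hence $\E[\Gamma_t\mid Y_t]=\varphi(t,Y_t)$, and \eqref{eq:repr} is the required formula.
\end{proof}

The representation \eqref{eq:repr}, which is \citep[Proposition~5.1]{BC19a}, and the optimality of $\alpha^*$ were obtained before $\varphi$ was used. They therefore hold under Assumption~\ref{ass} even if \eqref{eq:pde} has no classical solution.

\begin{Remark}
The same proof handles conditioning on $\F_t$. Multiply \eqref{eq:chain} by $\one_B$, with $B\in\F_t$, before applying $\EY$. Then \eqref{eq:lower} and \eqref{eq:upper} hold with $\one_B$ inside the left-hand sides and with the factor $\PP(B\mid\F^Y_T)$ on the right-hand sides. Taking expectations and using \eqref{eq:fk}, we get
\[
\essinf_{\alpha\in\mathcal{A}_t}\E\bigl[e^{-\eta X^\alpha_{t,x}(T)}\mid\F_t\bigr]=e^{-k_tx}\varphi(t,Y_t)
\]
under the hypotheses of Theorem~\ref{thm}, with the same optimal controls.
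\end{Remark}

\begin{Remark}
\label{rem:source}
Theorem~\ref{thm} contains \citep[Theorem~5.1]{BC19a}. The latter also assumes a polynomial bound on $\partial\varphi/\partial y$ and the condition $\E[\int e^z\,\nu(ds,dz)]<\infty$, which excludes heavy-tailed claims. They serve to control the two stochastic integrals in It\^o's formula for the candidate value function, and we have used neither.

In the original proof, uniform integrability is deduced from a bound $\tilde Ce^{-2\eta ne^{r(T-t)}}$ on the second moment of the candidate value function at the $n$-th localizing time. This bound tends to $0$, whereas by Fatou's lemma the lower limit of those moments is at least $\E[e^{-2\eta X^\alpha_{t,x}(T)}]>0$. So that step needs a replacement. In our argument its role is played by the pathwise inequality $L_s\le e^GL_T$, in which $e^G$ acts as a constant because the path of $Y$ is given.
\end{Remark}


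\end{document}
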